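\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\PEEL}{\operatorname{PEEL}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\Ol}{\mathcal{O}}

\title{The price of peeling in \(p\)-median location interdiction\\ on trees with unit lengths and costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \(p\)-median location interdiction, an interdictor deletes \(B\) edges of a network so that the best placement of \(p>B\) facilities becomes as expensive as possible. We study trees with unit lengths and unit interdiction costs, and ask what the interdictor loses by only \emph{peeling}, that is, by cutting off one leaf after another.

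We prove that the best peeling is optimal for every budget if \(p=B+1\), and that this fails on some tree whenever \(B\ge1\) and \(p\ge B+2\). For all \(p>B\), the optimum is at most twice the value of the best peeling, and the factor \(2\) cannot be replaced by any constant below \(5/4\). For a single interdicted edge, the worst-case additive loss is \(0\) for \(p=2\), exactly \(1\) for \(p=3\), and unbounded for every \(p\ge4\).
\end{abstract}

\section{Introduction}\label{sec:intro}
A basic task of location planning is to place \(p\) facilities in a network so that the total distance from the vertices to their nearest facilities is minimal. This \(p\)-median problem is \(\mathsf{NP}\)-hard on general networks~\cite{KH}. On trees, it can be solved in linear time for \(p=1\)~\cite{Goldman} and in time \(\Ol(pn^2)\) in general~\cite{Tamir}. In graph theory, the optimal value for \(p=1\) is called the minimum status, and its behavior under transformations of trees is studied for example in~\cite{LZG}.

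Interdiction problems add an opponent who damages the network before it is used; see~\cite{SS} for a survey. For median problems with edge deletion, hardness results on general graphs are due to Bazgan, Toubaline and Vanderpooten~\cite{BTV} and to Fr\"ohlich~\cite{Froehlich}, who proves \(\Sigma_2^p\)-completeness. Edge interdiction against given facilities in a tree is treated in~\cite{FR}, and the thesis~\cite{LeissThesis} deals with interdiction variants of center and median problems.

The work closest to ours is that of Lei\ss, Heller, Sch\"afer, Streicher and Ruzika~\cite{LHSSR}. They prove that \(p\)-median location interdiction is \(\mathsf{NP}\)-complete on trees. For unit lengths, unit interdiction costs, budget \(B\) and \(p=B+1\) facilities, they determine an optimal strategy in two cases. On a path, one cuts off an end vertex \(B\) times \cite[Lemma~4.2]{LHSSR}. On a tree with \(B=1\), one cuts off a leaf closest to a median \cite[Theorem~5.1]{LHSSR}. They also give a tree with \(B=3\) on which the three closest leaves are a wrong choice. Yet the optimal strategy they exhibit for that tree again cuts off one leaf after another.

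\paragraph{Our contribution}
We call a strategy of this kind a \emph{peeling} and ask whether the interdictor ever needs anything else. To our knowledge, this question has not been considered. For trees with unit lengths and unit interdiction costs, and for \(1\le B<p\), we obtain the following answers.
\begin{enumerate}
\item If \(p=B+1\), some peeling is optimal (Theorem~\ref{thm:exact}). This extends the structure found in~\cite{LHSSR} to all trees and all budgets. For every pair \((p,B)\) with \(p\ge B+2\), there is a tree on which no peeling is optimal (Theorem~\ref{thm:fail}).
\item Every strategy can be replaced by one peeling which achieves at least half of its value for all \(p\) simultaneously (Theorem~\ref{thm:two}). This is our main result. No guarantee better than four fifths is possible, even if the peeling may depend on \(p\) (Theorem~\ref{thm:lower}). We do not determine the exact constant.
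\item For \(B=1\), the best leaf misses the optimum by at most \(1\) if \(p=3\), and this is attained. For every \(p\ge4\), it can miss the optimum by an arbitrarily large amount (Theorem~\ref{thm:single}).
\end{enumerate}

\paragraph{Outline}
Section~\ref{sec:prelim} defines the problem and relates the deletion of edges to their contraction. Section~\ref{sec:exact} treats the case \(p=B+1\). Section~\ref{sec:two} proves the factor \(2\), and Section~\ref{sec:lower} presents trees on which peeling is not optimal. Section~\ref{sec:single} deals with a single interdicted edge. Section~\ref{sec:conclusion} concludes with open questions.

\section{Preliminaries and problem formulation}\label{sec:prelim}
All graphs in this article are forests, and every edge has length one and interdiction cost one. We write \(|F|\) for the number of vertices of a forest \(F\), and \(d_F\) or \(d\) for its distance, which is infinite between different components. For \(X\subseteq V(F)\) and \(j\ge1\), let
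\[
c_F(X)=\sum_{v\in V(F)}d_F(v,X),\qquad f_j(F)=\min_{1\le|X|\le j}c_F(X).
\]
The elements of \(X\) are called facilities. For a set \(S\) of edges of a tree \(T\), we denote by \(T-S\) the forest obtained by deleting \(S\), and by \(T/S\) the tree obtained by contracting \(S\). A vertex created by contraction counts only once in the objective.

\begin{center}
\begin{tabular}{p{0.14\linewidth}p{0.76\linewidth}}
\multicolumn{2}{l}{\(p\)-median location interdiction with unit lengths and costs}\\
\textsc{Instance:}& A tree \(T=(V,E)\) with \(n\) vertices, and integers \(B\) and \(p\) with \(1\le B<p\le n\).\\
\textsc{Task:}& Find a \emph{strategy} \(S\subseteq E\), \(|S|=B\), whose \emph{value} \(f_p(T-S)\) is maximal.
\end{tabular}
\end{center}
Deleting an edge never decreases \(f_p\), so it is no restriction to spend the whole budget. For \(p\le B\), every value would be infinite. Throughout, we put
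\[
r=p-B .
\]

A strategy \(S\) is a \emph{peeling} if it arises by cutting off a leaf of the remaining tree \(B\) times. Equivalently, \(T-S\) consists of \(B\) isolated vertices and a subtree \(T'\) with \(n-B\) vertices, the \emph{core}. Each isolated vertex needs its own facility, so the value of the peeling is \(f_r(T')\). We compare
\[
\OPT=\max_{|S|=B}f_p(T-S)\qquad\text{and}\qquad
\PEEL=\max_{\substack{T'\text{ subtree of }T\\ |T'|=n-B}}f_r(T').
\]

We recall that a vertex \(x\) of a tree \(H\) is a \(1\)-median if and only if every component of \(H-x\) has at most \(|H|/2\) vertices~\cite{Goldman,Zelinka}. Hence
\begin{equation}\label{eq:median}
f_1(H)=\sum_{e\in E(H)}\min\{s_e,|H|-s_e\},
\end{equation}
where \(s_e\) is the number of vertices on one side of \(e\). For a path with \(g\) vertices, this equals \(\floor{g^2/4}\). We also use two elementary facts. First, the distances from a vertex to an adjacent connected set of \(a\) vertices sum to at most \(a(a+1)/2\). Second, with \(z^+=\max\{z,0\}\),
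\begin{equation}\label{eq:sum}
\sum_{i\ge0}(a-2i)^+=\floor{(a+1)^2/4}\qquad\text{for all integers }a\ge-1.
\end{equation}

The next lemma says that one facility pays for splitting a vertex in two.

\begin{lemma}\label{lem:glue}
Let \(F'\) arise from a forest \(F\) by identifying two vertices \(u,v\) of different components. Then \(f_{j+1}(F)\le f_j(F')\) for all \(j\ge1\).
\end{lemma}
\begin{proof}
Let \(X\) be optimal for \(F'\); we may assume that its cost is finite. Let \(w\) be the identified vertex and let \(x\in X\) be nearest to \(w\). By symmetry, we may assume that \(x\) comes from the component of \(u\). We read \(w\) as \(u\) and use the facilities \(X\cup\{v\}\) in \(F\).

If a vertex \(z\) is served through \(w\) in \(F'\), it pays \(d(z,w)+d(w,x)\). In \(F\), it reaches \(x\) or \(v\) at no greater cost. All other vertices keep their paths, and the additional vertex \(v\) pays nothing.
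\end{proof}

The tree \(T/S\) arises from \(T-S\) by \(B\) such identifications. Therefore every strategy satisfies
\begin{equation}\label{eq:contract}
f_p(T-S)\le f_r(T/S).
\end{equation}
If \(T\) has at most one vertex of degree greater than two, then \(T/S\) is isomorphic to a subtree of \(T\). This gives a first class of trees on which peeling suffices.

\begin{observation}\label{obs:spider}
If \(T\) has at most one vertex of degree greater than two, then \(\OPT=\PEEL\) for all \(p>B\).
\end{observation}

\section{Interdicting against one facility per component}\label{sec:exact}
In this section, \(p=B+1\) and thus \(r=1\). We first compare the contraction of an edge with the removal of the leaf nearest to it.

\begin{lemma}\label{lem:leaf}
Let \(e=\{u,v\}\) be an edge of a tree \(H\), and let \(l\) be a leaf of \(H\) whose distance \(t\) from \(\{u,v\}\) is minimal. Then \(f_1(H/e)\le f_1(H-l)\).
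\end{lemma}
\begin{proof}
Let \(x\) be a \(1\)-median of \(H-l\), say on the side of \(u\), and let \(D=d(x,u)\). The side of \(v\) contains a leaf of \(H\) at distance at least \(t\) from \(v\). So it contains a path \(v=v_0,\dots,v_t\), whose vertices have distances \(D+1,\dots,D+t+1\) from \(x\).

When \(e\) is contracted, \(v_0\) disappears, the vertices \(v_1,\dots,v_t\) get the distances \(D+1,\dots,D+t\), and no other distance from \(x\) grows. Since \(d(x,l)\le D+t+1\), we obtain
\[
f_1(H/e)\le c_H(\{x\})-(D+t+1)\le c_H(\{x\})-d(x,l)=f_1(H-l).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:exact}
On a tree with unit lengths and costs and with \(p=B+1\), some peeling is an optimal strategy.
\end{theorem}
\begin{proof}
For \(B=n-1\), the only strategy is a peeling, so let \(B<n-1\). For a strategy \(S\), let \(U(S)\) be the smallest subtree of \(T\) containing \(E\setminus S\). Among the strategies maximizing \(f_1(T/S)\), choose one for which \(|U(S)|\) is minimal.

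Suppose that \(U(S)\) contains an edge \(e\in S\). Then both sides of \(e\) contain edges of \(E\setminus S\). So \(e\) is not incident to a leaf of \(H=T/(S\setminus\{e\})\). Let \(l\) be the leaf of \(H\) given by Lemma~\ref{lem:leaf}, let \(e'\in E\setminus S\) be its edge, and put \(S'=(S\setminus\{e\})\cup\{e'\}\). Then
\[
f_1(T/S')=f_1(H-l)\ge f_1(H/e)=f_1(T/S).
\]
The edges of \(E\setminus S'\) lie in \(U(S)\), and all of them are on the same side of \(e'\), because \(l\) is a leaf of \(H\). Hence \(U(S')\) is a proper subtree of \(U(S)\), a contradiction.

Thus \(U(S)\) has edge set \(E\setminus S\), so \(S\) is a peeling whose core is isomorphic to \(T/S\). Its value \(f_1(T/S)\) is at least \(\OPT\) by~\eqref{eq:contract} and the choice of \(S\).
\end{proof}

\begin{remark}
The exchange of \(e\) for \(e'\) does not depend on the objective, and the proofs of Lemmas~\ref{lem:glue} and~\ref{lem:leaf} compare the sorted distance vectors entry by entry. Hence Theorem~\ref{thm:exact} holds for every objective that is a symmetric nondecreasing function of the distances \(d(v,X)\), including the center objective.
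\end{remark}

As the size of the core is known in advance, the standard dynamic program for knapsack problems on trees now finds an optimal strategy quickly.

\begin{corollary}
In the setting of Theorem~\ref{thm:exact}, an optimal strategy can be computed in time \(\Ol(n\min\{B,n-B\})\).
\end{corollary}
\begin{proof}
Root \(T\) and put \(N=n-B\). Let \(A_v(s)\) be the maximum of \(\sum_e\min\{s_e,N-s_e\}\) over the subtrees with \(s\) vertices and top vertex \(v\), where \(s_e\) counts the vertices of the subtree below \(e\). By Theorem~\ref{thm:exact} and~\eqref{eq:median}, \(\OPT=\max_vA_v(N)\). We start with \(A_v(1)=0\), all other entries being \(-\infty\), and merge the children \(w\) of \(v\) one at a time:
\[
A_v^{\rm new}(s)=\max\Big\{A_v(s),\ \max_{s'}\big(A_v(s-s')+A_w(s')+\min\{s',N-s'\}\big)\Big\}.
\]
A table for a part of \(T\) with \(a\) vertices needs only the entries with \(a-B\le s\le N\). These are at most \(\min\{a,\mu\}\) entries, where \(\mu=\min\{B+1,N\}\).

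Call a part large if it has at least \(\mu\) vertices, and small otherwise. There are at most \(n/\mu\) merges of two large parts, each of cost \(\Ol(\mu^2)\). Merging a small part with a large one costs \(\Ol(\mu)\) per vertex of the small part, and each vertex is charged at most once. Merging two small parts costs \(\Ol(1)\) per pair of vertices brought together, and each vertex is in fewer than \(2\mu\) such pairs. The total is \(\Ol(n\mu)\).
\end{proof}

\section{Interdicting against spare facilities}\label{sec:two}
For \(p>B+1\), the locator has more facilities than there are components. In this section we prove that peeling remains within a constant factor of the optimum.

\begin{theorem}\label{thm:two}
Let \(S\) be a set of \(B\) edges of a tree \(T\) with unit lengths and costs. Then \(T\) has a subtree \(T'\) with \(n-B\) vertices such that
\[
f_p(T-S)\le 2f_{p-B}(T')\qquad\text{for all }p>B.
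\]
In particular, \(\OPT\le2\PEEL\).
\end{theorem}

We will grow \(T'\) from a root towards the components of \(T-S\), spending on each component exactly as many edges as it has. Some of these edges are used up on the way, so a part of the component is replaced by a path attached to its top vertex. We first bound the effect of this replacement.

\subsection{Trees with a tail}
Let \(C\) be a tree with root \(\rho\). Number its vertices \(v_1=\rho,v_2,\dots\) in depth-first preorder, visiting the children of each vertex in order of nondecreasing subtree size. Let \(C_k\) be the subtree induced by \(v_1,\dots,v_k\). With this order, one more facility absorbs the next \(g\) vertices at no more than twice the \(1\)-median cost of a path with \(g\) vertices.

\begin{lemma}\label{lem:block}
For all \(j,k,g\ge1\) with \(k+g\le|C|\), we have
\[
f_{j+1}(C_{k+g})\le f_j(C_k)+\floor{g^2/2}.
\]
\end{lemma}
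\begin{proof}
For \(g=1\), we place the new facility on the new vertex. Let \(g\ge2\), let \(\Gamma=\{v_{k+1},\dots,v_{k+g}\}\), and let \(X\) attain \(f_j(C_k)\). Put \(\Delta=f_{j+1}(C_{k+g})-f_j(C_k)\).

\emph{Step 1: \(\Gamma\) splits into at most two clusters.}
Let \(K_1,\dots,K_q\) be the components of the forest induced by \(\Gamma\), listed in preorder. Let \(y_i\) be the top vertex of \(K_i\) and let \(w_i\in C_k\) be its parent. We call a union \(A\) of components a \emph{cluster} if it contains a component \(K_i\), its \emph{leader}, such that all vertices of \(A\) are within distance \(|K_i|\) of \(w_i\).

For \(i<q\), the component \(K_i\) is the whole subtree of \(C\) rooted at \(y_i\), and \(y_{i+1}\) directly follows it in the preorder. So either \(w_{i+1}=w_i\), or \(w_{i+1}\) is a proper ancestor of \(w_i\) and \(y_i\) is the last child of \(w_i\).

The components with \(w_i=w_q\) form a cluster, led by the largest of them. The remaining components, if there are any, are \(K_1,\dots,K_s\) for some \(s<q\). Their vertices are descendants of \(w_s\). Since \(y_s\) is the last child of \(w_s\), no child of \(w_s\) has a larger subtree than \(K_s\). Hence these components form a cluster with leader \(K_s\).

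\emph{Step 2: The cost of a cluster.}
Let \(A\) be a cluster with \(a\) vertices. Let its leader have \(a-b\) vertices and top vertex \(y\), and let \(w\) be the parent of \(y\). Put \(\nu=d(w,X)\) and \(\eta=\min\{b,1\}\). Then
\[
\sigma:=\sum_{v\in A}d(v,w)\le\frac{(a-b)(a-b+1)}2+b(a-b)=\frac{a(a+1)}2-\frac{b(b+1)}2 .
\]
So serving \(A\) from \(X\) costs at most
\[
\alpha:=a\nu+\frac{a(a+1)}2-\eta .
\]
Alternatively, we open a facility at \(y\). Serving \(A\) from \(y\) costs at most \(\sigma-(a-b)+b\le a(a-1)/2+\eta\), because \(2b-b(b+1)/2\le\eta\). Moreover, the shortest path from \(w\) to \(X\) lies in \(C_k\), and its vertex at distance \(i\) from \(w\) saves \((\nu-1-2i)^+\). By~\eqref{eq:sum}, the net cost of this alternative is at most
\[
\beta:=\frac{a(a-1)}2+\eta-\floor{\nu^2/4}.
\]

\emph{Step 3: Placing the new facility.}
If there is only one cluster, then \(\Delta\le\beta\le g(g-1)/2+1\le g^2/2\). Otherwise, we index the quantities of the two clusters by \(1\) and \(2\) and put \(\theta_i=a_i/g\). Either cluster may receive the facility, so
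\[
\Delta\le\theta_1(\beta_1+\alpha_2)+\theta_2(\beta_2+\alpha_1).
\]
Since \(\theta_2a_1=\theta_1a_2\), the terms of the first cluster add up to
\[
\theta_1\beta_1+\theta_2\alpha_1=\frac{a_1^2}2+(\theta_2-\theta_1)\Big(\frac{a_1}2-\eta_1\Big)+\theta_1\Big(a_2\nu_1-\floor{\nu_1^2/4}\Big).
\]
The last bracket is an integer not exceeding \(a_2^2+1/4\), so it is at most \(a_2^2\). The same holds with the indices exchanged. With \(\theta_1a_2^2+\theta_2a_1^2=a_1a_2\) and \(\delta=|a_1-a_2|\), we get
\[
\Delta\le\frac{a_1^2+a_2^2}2+a_1a_2+\frac{\delta-\delta^2/2}{g}\le\frac{g^2}2+\frac1{2g}\le\frac{g^2}2+\frac14 .
\]
In both cases the claim follows, because \(\Delta\) is an integer.
\end{proof}

Let \(P_{k,m}\) be the tree obtained from \(C_k\) by attaching a path of \(m\) new vertices \(t_1,\dots,t_m\) to \(\rho\), where \(d(t_i,\rho)=i\). We call these vertices the \emph{tail}.

\begin{lemma}\label{lem:tail}
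For all \(j,k\ge1\) and \(m\ge0\) with \(k+m\le|C|\), we have
\[
f_j(C_{k+m})\le2f_j(P_{k,m}).
\]
\end{lemma}
\begin{proof}
We use induction on \(m\), for all \(j\) at once. The case \(m=0\) is trivial. Let \(m\ge1\) and \(P=P_{k,m}\). Among the sets attaining \(f_j(P)\), choose \(X\) with minimal \(\sum_{x\in X}d(x,\rho)\). Assign each vertex to a nearest facility, breaking ties by a fixed order on \(X\). The vertices assigned to a facility form a subtree containing it, its \emph{cell}. Let \(Z\) be the cell containing \(t_m\), and let \(x\) be its facility.

\medskip\noindent\textbf{Case 1: \(\rho\notin Z\).}
Then \(j\ge2\), and \(Z\) consists of the last \(g\ge1\) vertices of the tail. Hence \(f_j(P)\ge f_{j-1}(P_{k,m-g})+\floor{g^2/4}\). By Lemma~\ref{lem:block}, induction and \(\floor{g^2/2}=2\floor{g^2/4}\),
\[
f_j(C_{k+m})\le f_{j-1}(C_{k+m-g})+\floor{g^2/2}\le2f_j(P).
\]

In the remaining cases, \(Z\) contains \(\rho\) and the whole tail. Thus all facilities other than \(x\) lie in \(C_k\).

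\medskip\noindent\textbf{Case 2: \(\rho\in Z\) and \(x\in C_k\).}
Let \(L=\max_{v\in C_k}d(v,X)\). All distances \(1,\dots,L\) occur in \(C_k\), so
\[
f_j(P)\ge c_{C_k}(X)+\frac{m(m+1)}2\ge\frac{L^2+m^2}2\ge mL .
\]
The vertex \(v_{k+i}\) has distance at most \(L+i\) from \(X\). Therefore
\[
f_j(C_{k+m})\le c_{C_k}(X)+\frac{m(m+1)}2+mL\le2f_j(P).
\]

\medskip\noindent\textbf{Case 3: \(\rho\in Z\) and \(x=t_i\) for some \(i\ge1\).}
Let \(b=m-i\), \(R=Z\cap V(C_k)\) and \(s=|R|\ge1\). Moving \(x\) one step towards \(\rho\) changes the cost of \(Z\) by \((b+1)-(s+i-1)\). By the choice of \(X\), this change is positive, so
\begin{equation}\label{eq:balance}
b-i\ge s-1 .
\end{equation}

\noindent\textbf{Case 3.1: \(R=V(C_k)\).}
Then \(k+m=s+i+b\le2b+1\). Each branch at a \(1\)-median of \(C_{k+m}\) has some number \(a\le b\) of vertices and costs at most \(a(b+1)/2\). Hence \(f_j(C_{k+m})\le b(b+1)\). On the other hand, the last \(b\) vertices of the tail contribute \(b(b+1)/2\) to \(f_j(P)\).

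\medskip\noindent\textbf{Case 3.2: \(R\ne V(C_k)\).}
Then \(j\ge2\). We hand \(R\) over to a neighboring cell, which frees the facility \(x\). Choose an edge \(\{z,z'\}\) of \(C_k\) with \(z\in R\) and \(z'\notin R\). Put \(h=d(z,\rho)\) and \(\lambda=d(z',X)\), and note that \(\lambda\le i+h+1\). Let \(W\) be the cost of the vertices outside \(Z\), and let \(\sigma=\sum_{v\in R}d(v,\rho)\). Since cells are connected,
\[
W\ge\frac{\lambda(\lambda+1)}2\qquad\text{and}\qquad\sigma\ge\frac{h(h+1)}2 .
\]
Furthermore,
\begin{equation}\label{eq:P}
f_j(P)=W+\sigma+is+\frac{i(i-1)}2+\frac{b(b+1)}2 .
\end{equation}

The \(h+1\) vertices on the path from \(\rho\) to \(z\) have the same total distance to both of its ends. Thus \(\sum_{v\in R}d(v,z)\le\sigma+(s-h-1)h\). We serve \(R\) through \(z\) from the facility of \(z'\), which gives a solution for \(C_k\) with at most \(j-1\) facilities. Lemma~\ref{lem:block} with \(g=m\) then yields
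\begin{equation}\label{eq:C}
f_j(C_{k+m})\le W+\sigma+(s-h-1)h+s(\lambda+1)+\frac{(b+i)^2}2 .
\end{equation}
By~\eqref{eq:balance},
\[
i(i-1)+b(b+1)-\frac{(b+i)^2}2=\frac{(b-i)^2}2+(b-i)\ge\frac{s^2-1}2 .
\]
With \(u=h+\lambda+1-2i\), it follows from~\eqref{eq:P} and~\eqref{eq:C} that
\[
2f_j(P)-f_j(C_{k+m})\ge\frac{\lambda(\lambda+1)+3h(h+1)}2+\frac{s^2-1}2-su .
\]
The right-hand side is nonnegative if \(u\le0\). For \(u\ge1\), we use \(s^2/2-su\ge-u^2/2\), and it remains to show that
\[
u^2+1\le\lambda(\lambda+1)+3h(h+1).
\]
This is clear for \(1\le u\le h\). For \(u>h\), let \(\mu=u-h=\lambda+1-2i\ge1\). From \(i\ge1\) and \(\lambda\le i+h+1\) we get \(\mu\le\lambda-1\) and \(\mu\le h+1\). Hence
\[
u^2+1=(\mu^2+1)+2\mu h+h^2\le\lambda^2+3h(h+1).\qedhere
\]
\end{proof}

\subsection{Constructing the peeling}
\begin{proof}[Proof of Theorem~\ref{thm:two}]
The case \(S=E\) is trivial. Otherwise, root \(T\) arbitrarily. Let \(C^1,\dots,C^q\) be the components of \(T-S\) that contain an edge. Root each \(C^i\) at its top vertex \(\rho_i\), and number the components by nondecreasing depth of \(\rho_i\).

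We construct subtrees \(T_0\subseteq\dots\subseteq T_q\), where \(T_0\) consists of the root. Given \(T_{i-1}\), let \(Q\) be the path leading down from \(T_{i-1}\) to \(\rho_i\), and let \(m\ge0\) be its length. We define a piece \(P^i\) as follows.
\begin{itemize}
\item If \(m<|C^i|\), then \(P^i\) is the union of \(Q\) and \(C^i_k\), where \(k=|C^i|-m\).
\item Otherwise, \(P^i\) consists of the first \(|C^i|-1\) edges of \(Q\).
\end{itemize}
In both cases, \(P^i\) is isomorphic to a tree with a tail, built from \(C^i\), that has \(|C^i|\) vertices; in the second case \(k=1\). Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:piece}
f_j(C^i)\le2f_j(P^i)\qquad\text{for all }j\ge1 .
\end{equation}
We put \(T_i=T_{i-1}\cup P^i\).

Every vertex of \(T_{i-1}\) belongs to one of \(C^1,\dots,C^{i-1}\) or has depth at most that of \(\rho_i\). So no vertex of \(C^i\) other than \(\rho_i\) can lie in \(T_{i-1}\), and \(P^i\) meets \(T_{i-1}\) exactly in the first vertex of \(Q\). Consequently, \(T'=T_q\) has \(\sum_i(|C^i|-1)=n-1-B\) edges, and it arises from the disjoint union of the pieces by \(q-1\) identifications. Note that \(T'\) does not depend on \(p\).

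Now let \(p>B\). The forest \(T-S\) has \(B+1-q\) isolated vertices, which leaves \(r+q-1\) facilities for the other components. By~\eqref{eq:piece} and Lemma~\ref{lem:glue},
\[
f_p(T-S)=f_{r+q-1}\Big(\bigsqcup_iC^i\Big)\le2f_{r+q-1}\Big(\bigsqcup_iP^i\Big)\le2f_r(T').\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}
By a \emph{leg} of length \(\lambda\) we mean a path of \(\lambda\) new vertices attached by one end to a given vertex, its \emph{hub}. We first show that Theorem~\ref{thm:exact} extends to no other pair \((p,B)\), and that Observation~\ref{obs:spider} does not extend to two vertices of high degree.

\begin{theorem}\label{thm:fail}
For all \(B\ge1\) and \(p\ge B+2\), there is a tree with unit lengths and costs, and with only two vertices of degree greater than two, on which \(\OPT>\PEEL\).
\end{theorem}
\begin{proof}
Let \(N=p+2\). Join two hubs \(u\) and \(v\) by a path with three edges, and attach \(N\) legs of length two to each hub. In addition, attach \(B-1\) single leaves to \(u\). With facilities at \(u\) and \(v\), this tree costs \(6N+B+1\).

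Every core contains both hubs, since \(N>B\). A peeling removes \(B\) vertices, so it removes a vertex of some leg, and hence the tip of that leg. The removed vertices thus account for a cost of at least \(B+1\). We place the other \(r-2\) facilities in distinct intact legs, where each saves \(2\). This shows
\[
\PEEL\le6N-2(r-2).
\]

Now cut off the \(B-1\) single leaves and delete the edge of the connecting path at \(u\). Apart from isolated vertices, two components remain, with \(N\) and \(N+1\) legs of length two, and they share \(r+1\) facilities. A leg containing \(i\) facilities costs at least \(3-2i\). If both hubs are facilities, the total cost is therefore at least
\[
3(2N+1)-2(r-1)=6N-2(r-2)+1 .
\]
If some hub is not a facility, then at least \(N-r-1\ge2\) of its legs contain no facility and cost at least \(5\) each. The total is then at least \(3(2N+1)-2(r+1)+4\), which is the same bound.
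\end{proof}

Peeling can also lose a constant fraction of the value. The construction rests on a familiar fact from domination theory: a third of the vertices dominates a path, whereas legs of length two need half of their vertices.

\begin{theorem}\label{thm:lower}
For every \(\varepsilon>0\), there is a tree instance with unit lengths and costs on which \(\OPT\ge(5/4-\varepsilon)\PEEL>0\).
\end{theorem}
\begin{proof}
We may assume \(\varepsilon<1\); larger values only weaken the required ratio. Let \(t\ge5\). Take a path, the \emph{spine}, with \(B=(t-1)(6t^2+1)\) edges, and choose \(t\) hubs on it at consecutive distance \(6t^2+1\). Attach \(3t\) legs of length two to each hub. Then \(n-B=6t^2+1\). Let \(r=2t^2+3t+1\), so that \(n-p=4t^2-3t\).

A core has \(6t^2\) edges and thus contains at most one hub. Its part on the spine is a path, which is dominated by at most \(2t^2+1\) vertices. Its part in the legs is dominated by at most \(3t\) vertices. So the core has a dominating set of size \(r\), and \(\PEEL=4t^2-3t\).

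Deleting the spine leaves \(B+1-t\) isolated vertices. Only \(r+t-1=2t^2+4t\) facilities remain for the \(3t^2\) legs, so at least \(t^2-4t\) tips have distance at least two from the facilities. Each of the \(n-p\) vertices without a facility pays at least one. Hence
\[
\frac{\OPT}{\PEEL}\ge\frac{(4t^2-3t)+(t^2-4t)}{4t^2-3t},
\]
which tends to \(5/4\) as \(t\to\infty\).
\end{proof}

\section{Interdicting a single edge}\label{sec:single}
We finally return to \(B=1\), where a peeling cuts off a single leaf. The case \(p=2\) of the following theorem is due to Lei\ss\ et al.~\cite{LHSSR}.

\begin{theorem}\label{thm:single}
Let \(B=1\). The supremum of \(\OPT-\PEEL\) over all trees with unit lengths and costs is \(0\) for \(p=2\), it is \(1\) for \(p=3\), and it is infinite for every \(p\ge4\).
\end{theorem}
\begin{proof}
The case \(p=2\) is contained in Theorem~\ref{thm:exact}. For the other cases, consider a path whose vertices have distances \(0,1,\dots,L\) from the current facilities. By~\eqref{eq:sum}, a new facility at position \(a\) saves \(G(L,a)=a(L-a)+\floor{(a+1)^2/4}\) on this path. We have
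\[
G(L,a)-\Big(\frac{(2L+1)^2}{12}-\frac34\Big(a-\frac{2L+1}3\Big)^2\Big)\in\Big\{0,\frac14\Big\}.
\]
For \(L\ge1\), some integer \(a\in[1,L]\) lies within \(1/3\) of \((2L+1)/3\). Hence
\begin{equation}\label{eq:gain}
\frac{L(L+1)}3\le\max_{1\le a\le L}G(L,a)\le\frac{L^2+L+1}3 .
\end{equation}

\medskip\noindent\textbf{Case 1: \(p=3\).}
The supremum is at least \(1\) by Theorem~\ref{thm:fail}. For the upper bound, let \(e=\{u,v\}\) be any edge, and let \(l\) be a leaf of minimal distance \(t\) from \(\{u,v\}\). Let \(X\) attain \(f_2(T-l)\) and put \(\lambda=d_T(l,X)\). Then \(\PEEL\ge c_T(X)-\lambda\). It suffices to show that deleting \(e\) and adding one facility lowers \(c_T(X)\) by at least \(\lambda-1\).

If each of \(u\) and \(v\) has a nearest facility on its own side of \(e\), then the deletion changes no distance to \(X\), and we add a facility at \(l\). Otherwise, we may assume that all nearest facilities of \(v\) lie on the side of \(u\). Put \(D=d_T(v,X)\ge1\), so that \(\lambda\le D+t\). Let \(R\) be the set of vertices \(z\) on the side of \(v\) with \(d_T(z,X)=d(z,v)+D\). This set is connected and contains \(v\), and the deletion of \(e\) affects only vertices of \(R\).

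\medskip\noindent\textbf{Case 1.1: \(R\) contains a leaf of \(T\).}
Then \(|R|\ge t+1\), and a facility at \(v\) lowers the cost by at least \(D(t+1)\ge D+t\ge\lambda\).

\medskip\noindent\textbf{Case 1.2: \(R\) contains no leaf of \(T\).}
Then the second facility lies on the side of \(v\), at the end of a path \(v=v_0,\dots,v_M\) with \(M>D\). On this side, any branch leaving the path at \(v_i\) contains a leaf. It lies entirely in \(R\) if \(v_i\in R\), and it avoids \(R\) otherwise. Hence \(R\) is contained in the path, and deleting \(e\) raises the cost by
\[
\sum_{i\ge0}(M-D-2i)^+\le M^2/4 .
\]
In \(T-e\), the largest distance \(L\) from \(X\) is at least \(\max\{M,\lambda\}\). By~\eqref{eq:gain}, one more facility gives a net saving of at least
\[
\frac{L(L+1)}3-\frac{L^2}4=L-\frac43+\frac{(L-4)^2}{12}.
\]
The saving is an integer, so it is at least \(L-1\ge\lambda-1\).

\medskip\noindent\textbf{Case 2: \(p\ge4\).}
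Let \(t\ge1\). Join a vertex \(v\) to a hub \(u\) by an edge, and to two hubs \(x_1,x_2\) by paths of length \(10t\). Make \(p-4\) further hubs adjacent to \(u\). Attach \(N\) legs of length \(11t\) to each of the \(p-1\) hubs, where \(N\) is large in terms of \(p\) and \(t\). Let \(Z\) be the total cost of the legs when each is served from its hub.

With facilities at the hubs, the tree costs \(Z+2\floor{(10t+1)^2/4}-1=Z+50t^2+10t-1\). Every leaf contributes \(11t\) to this sum, so
\[
\PEEL\le Z+50t^2-t-1 .
\]

Now delete \(\{u,v\}\). If some hub is not a facility, then at least \(N-p\) legs cost more than they do in \(Z\), and at most \(p\) legs cost less. For large \(N\), an optimal solution therefore uses all hubs. These facilities alone give the cost \(Z+100t^2\). On the path between \(x_1\) and \(x_2\), the last facility saves at most \(50t^2\), since \(\floor{a^2/4}+\floor{(20t-a)^2/4}\ge50t^2\) for all integers \(a\). On a leg, it saves at most \((121t^2+11t+1)/3\le50t^2\) by~\eqref{eq:gain}. Thus \(\OPT\ge Z+50t^2\ge\PEEL+t+1\).
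\end{proof}

\section{Conclusion}\label{sec:conclusion}
We asked whether an interdictor on a tree with unit lengths and costs needs to do anything but cut off leaves. For \(1\le B<p\), the best peeling is optimal on all such trees exactly when \(p=B+1\). With spare facilities, splitting the tree can be strictly better, but never by more than a factor of two. For a single interdicted edge, we determined the worst-case additive loss for every \(p\).

The supremum of \(\OPT/\PEEL\) lies between \(5/4\) and \(2\), and its exact value remains open. Our upper bound uses one peeling for all \(p\), so a core adapted to \(p\) may give a better constant. It would also be interesting to know whether, for \(p=B+2\), the additive loss is bounded by a function of \(B\) alone, as it is for \(B=1\).

\end{document}
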